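# Coordinated Planning with Exact Budget Balance and Voluntary Participation in Every Period

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-interested agents, each with a private state that evolves as a Markov decision process, must agree on a joint action in every period. Cavallo, Parkes and Singh showed that the optimal plan can be implemented in a Markov perfect equilibrium, with individual rationality and budget balance holding in expectation at the outset. Later mechanisms strengthen one of these two guarantees. We strengthen both at once, in the same model and for every discount factor. Transfers sum to exactly zero in every period, whatever is reported, and every agent's continuation payoff is non-negative after every history and in every joint state. When some agent's next state is always predictable, a variant balances exactly in equilibrium and is truthful whatever the agents believe about one another's states. For multi-armed bandit problems in which the planner has no prior information, we give a distributed mechanism that never runs a deficit and leaves the $n$ agents all but a fraction $(n-1)/(2^{n-1}-1)$ of the optimal value. We prove that this fraction is the smallest possible.

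## 1 Introduction

Consider a group of agents who share resources over time and have no outside sponsor. Each agent privately observes its own changing circumstances, and the best use of the resources depends on all of them. A planner can use payments to elicit this information, but the payments face two constraints. They should net to zero, since nobody covers a deficit and any surplus is lost to the group. They should also never put an agent in a position where it would rather leave.

For instance, suppose several laboratories share a computing cluster. Only a laboratory knows how its experiments are going, and so how much it needs the machines this week. Charging each one for the delay it causes yields honest reports, but when two of them have equal needs the charges consume the cluster's entire value. Returning the money in the standard way can leave a laboratory with a bill that exceeds everything it still expects to gain.

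Cavallo, Parkes and Singh [2006], henceforth CPS, introduced the model we study. Their main result (their Theorem 2) is a mechanism that is truthful and system-optimal in a Markov perfect equilibrium (MPE), *ex ante* individually rational (IR), and *ex ante* strongly budget-balanced. They point out that an agent may later wish to withdraw.

Our solution names one agent in each period as the *insurer*. Every other agent is promised its marginal contribution, averaged over a forecast of the insurer's state. The insurer is promised the rest of the system's value. These promises add up correctly by construction. The key point is that the insurer's remainder is non-negative however wrong the forecast turns out to be. This gives our main result, Theorem 2: the optimal plan is implemented in an MPE, with exact balance in every period and with IR after every history and in every joint state.

Two qualifications apply. The equilibrium meets the CPS definition of MPE, but not the belief-free form that their mechanism also satisfies. And IR concerns the expected payoff from the present on, rather than the total along each realized path. We show that neither qualification can be removed. Theorem 1 keeps the belief-free form and all the other guarantees of the CPS theorem, adds IR in every state, and balances exactly whenever the insurer's state is predictable.

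When the local problems are Markov chains, we also treat a planner with no prior information and determine exactly how much value must be given up (Theorems 5 and 6).

### 1.1 Related work

Two mechanisms define the state of the art in this setting. The *dynamic pivot* mechanism [Bergemann and Välimäki, 2010] is IR after every history and never runs a deficit, but the planner may keep all the value. The *balanced team* mechanism [Athey and Segal, 2013] balances exactly. Its participation result, which covers more general payoffs than ours, requires sufficiently patient agents. The *guaranteed utility* mechanism [Csóka et al., 2023; Csóka and Viczián, 2026] adds collusion-proofness to exact balance. Section 3.1 shows that neither balanced mechanism has the IR property obtained here. In the terms defined in Section 2, the comparison is as follows.

| Mechanism | Truthful | Periodic ex post IR | Net transfers |
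|---|---|---|---|
| Sequential-VCG (CPS) | strongly | no | zero in expectation |
| Dynamic pivot | strongly | yes | planner keeps a surplus |
| Balanced team, guaranteed utility | given beliefs | no | exactly zero |
| Theorem 1 | strongly | yes | zero in expectation; exactly zero with a predictable insurer |
| Theorem 2 | given beliefs | yes | exactly zero |

Balancing a budget by taking expectations goes back to d'Aspremont and Gérard-Varet [1979]. Its compatibility with *interim* IR, which averages over the other agents' states, is well understood [Krishna and Perry, 1998; Börgers and Norman, 2009]. Skrzypacz and Toikka [2015] and Lamba [2022] study related dynamic questions in repeated trade, where outside options can make efficiency unattainable. The closest predecessor of Theorem 2 that we know is due to Dudek, Kim and Ledyard [1995]. They obtain ex post IR together with exact balance for the one-time allocation of a single object.

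For bandit problems, Cavallo [2008] returns revenue to the agents through a dynamic counterpart of the rebate of Bailey [1997] and Cavallo [2006]. That rebate can leave a fraction $2/n$ of the value with the planner. The fraction $(n-1)/(2^{n-1}-1)$, the rebate coefficients that attain it, and its optimality for a *static* single-item auction are due to Guo and Conitzer [2009] and Moulin [2009]. Our contribution is to attain it for arbitrary bandit processes, in every period. We use a formula of Whittle [1980], read as the expected maximum of independent values, in the spirit of Kleinberg, Waggoner and Weyl [2016].

## 2 Preliminaries

The agents are $I=\{1,\dots,n\}$, with $n\ge2$, and $A$ is a finite set of feasible joint actions. Agent $i$ has a private state $s_i$ in a standard Borel space $S_i$. Under joint action $a$ it receives reward $r_i(s_i,a)\in[0,R]$ and moves to a state drawn from $\tau_i(s_i,a)$. Transitions are independent across agents, and $\tau(s,a)$ denotes their product. An agent's payoff is the sum of its rewards and transfers, discounted by a common factor $\gamma\in(0,1)$. A privately known model can be included as an unchanging component of the state. All functions are measurable and all transfers are bounded.

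Let $V^*$ be the optimal system value and $\pi^*$ an optimal stationary policy. For $a=\pi^*(s)$,

$$V^*(s)=\sum_i r_i(s_i,a)+\gamma\,\mathbb E_{s'\sim\tau(s,a)}V^*(s').\tag{1}$$

Let $W_{-i}(s_{-i})$ be the optimal value when $i$'s rewards are replaced by zero. It does not depend on $s_i$. Agent $i$'s *marginal contribution* is $m_i(s)=V^*(s)-W_{-i}(s_{-i})$. We will use the standard inequalities

$$m_i(s)\ge0,\qquad \sum_i m_i(s)\le V^*(s).\tag{2}$$

The first holds because $r_i\ge0$. For the second, let $V_i$ be $i$'s expected discounted reward under $\pi^*$. Then $W_{-i}\ge V^*-V_i$, so $m_i\le V_i$, and $\sum_iV_i=V^*$.

At time $t$ the agents simultaneously make claims $\hat s^t$ about their states. A mechanism chooses an action and transfers $T_i(h^t,\hat s^t)$ *to* the agents, where $h^t=(\hat s^0,\dots,\hat s^{t-1})$ is the public history. We write $h\hat s$ for $h$ extended by $\hat s$. The mechanism is *system-optimal* if its action is always optimal for the claimed state.

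**Definition 1. (Truthfulness)** *A mechanism is* truthful in MPE *if there are beliefs, obeying Bayes' rule where it applies, under which the following holds. After every history, an agent maximizes its expected payoff by reporting its true state from then on, given that the others do so. The mechanism is* strongly truthful *if this holds conditional on every true current joint state.*

The first notion is Definition 1 of CPS applied to truthful strategies. The second is the stronger form in their footnote 2, now usually called periodic ex post incentive compatibility.

**Definition 2. (Participation and budget)** *A mechanism is* periodic ex post IR *if, after every history and conditional on every true current joint state, truthful play gives every agent a non-negative expected payoff from that period on. It is* exactly balanced *in a period if that period's transfers sum to zero.*

Periodic ex post IR covers histories in which an agent has lied. So a right to leave for a payoff of zero at the start of any period creates no profitable deviation.

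## 3 Balanced Planning: The General Setting

CPS assume that the planner knows the initial joint state. In this section we need less: the initial state of *one* agent $b_0$ has a commonly known distribution $q_\emptyset$ and is independent of the other initial states.

We specify mechanisms through the continuation payoffs they promise. Given bounded *shares* $U_i(h,s)$, the *induced mechanism* takes the action $a=\pi^*(\hat s)$ and pays

$$T_i(h,\hat s)=U_i(h,\hat s)-r_i(\hat s_i,a)-\gamma\,\mathbb E_{s'\sim\tau(\hat s,a)}U_i(h\hat s,s').\tag{3}$$

The shares $U_i=m_i$ induce the dynamic pivot mechanism. The next lemma is the familiar dynamic Groves argument [Cavallo, 2008; Bergemann and Välimäki, 2010; Yoon, 2020], written for history-dependent shares.

**Lemma 1.** *The induced mechanism has the following properties.*

*(a) Under truthful play from history $h$ and true state $s$, agent $i$'s expected payoff is $U_i(h,s)$.*

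*(b) With $\Delta(h,s)=\sum_iU_i(h,s)-V^*(s)$,*
$$\sum_iT_i(h,\hat s)=\Delta(h,\hat s)-\gamma\,\mathbb E_{s'\sim\tau(\hat s,a)}\Delta(h\hat s,s').$$

*(c) If every share has the form $U_i(h,s)=V^*(s)-H_i(h,s_{-i})$, the mechanism is strongly truthful.*

*Proof.* Let $\mathbb E_t$ denote expectation given all states and claims up to and including time $t$. Under truthful play, $i$'s reward plus transfer at time $t$ is $U_i(h^t,s^t)-\gamma\mathbb E_tU_i(h^{t+1},s^{t+1})$. The expected discounted sum telescopes, which gives (a). Summing (3) over $i$ and using (1) gives (b).

For (c), let the others be truthful from time $t_0$ on, and let $i$ use any strategy. Substituting (1) at the claimed state into (3) gives

$$T_i(h^t,\hat s^t)=\sum_{j\ne i}r_j(s_j^t,a^t)-H_i(h^t,s^t_{-i})+\gamma\,\mathbb E_tH_i(h^{t+1},s_{-i}^{t+1}).$$

The last term is a true conditional expectation even when $i$ lies, because the law of $s^{t+1}_{-i}$ depends only on $s^t_{-i}$ and $a^t$. Hence $i$'s expected payoff is

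$$\mathbb E\Big[\sum_{t\ge t_0}\gamma^{t-t_0}\sum_jr_j(s_j^t,a^t)\Big]-H_i(h^{t_0},s_{-i}^{t_0}).$$

The first term is at most $V^*(s^{t_0})$, with equality when $i$ is truthful. The second does not depend on $i$'s strategy. □

An *insurer rule* assigns to each history $h$ an agent $b=b(h)$, with $b(\emptyset)=b_0$. Any rule will do, including the constant one. If the last claim in $h$ is $\hat s$, the *forecast* of the insurer's state is $q_h=\tau_b(\hat s_b,\pi^*(\hat s))$. For $j\ne b$ define

$$\bar m_j(h,s_{-b})=\mathbb E_{x\sim q_h}\,m_j(x,s_{-b}),$$

where $x$ takes the place of the insurer's state. The insurer can cover all of these amounts in every state.

**Lemma 2.** *For every $h$ and $s$, with $b=b(h)$,*
$$V^*(s)-\sum_{j\ne b}\bar m_j(h,s_{-b})\ \ge\ m_b(s)\ \ge\ 0.$$

*Proof.* Apply (2) at the state $(x,s_{-b})$:
$$\sum_{j\ne b}m_j(x,s_{-b})\le V^*(x,s_{-b})-m_b(x,s_{-b})=W_{-b}(s_{-b}).$$
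The right side does not involve $x$. Average over $x\sim q_h$ and subtract from $V^*(s)$. □

Our first mechanism changes the dynamic pivot shares for the insurer alone.

---

**Mechanism 1. (Forecast-VCG)** *At each history $h$, with insurer $b=b(h)$:*

1. *The agents make claims $\hat s$.*
2. *The planner implements $\pi^*(\hat s)$.*
3. *The planner pays the transfers (3) for the shares*
$$U_j(h,s)=m_j(s)\quad(j\ne b),\qquad U_b(h,s)=V^*(s)-\sum_{j\ne b}\bar m_j(h,s_{-b}).$$

---

**Theorem 1.** *Forecast-VCG is strongly truthful, system-optimal and periodic ex post IR. In equilibrium, the sum of the transfers in each period has expectation zero, even conditional on the whole past and on the current states of all agents but the insurer. It is almost surely zero in every period in which $q_h$ is a point mass.*

*Proof.* Each share is $V^*(s)$ minus a function of the history and the other agents' states. So Lemma 1(c) gives strong truthfulness. The shares are non-negative by (2) and Lemma 2, so Lemma 1(a) gives IR.

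For the budget, define
$$e_j(h,s)=\bar m_j(h,s_{-b})-m_j(s)\quad(j\ne b),\qquad e_b(h,s)=0,$$
so that $\Delta=-\sum_je_j$. Let $a=\pi^*(\hat s)$. Under $\tau(\hat s,a)$, the state of the next insurer $b(h\hat s)$ has law $q_{h\hat s}$ and is independent of the other states. Therefore

$$\mathbb E_{s'\sim\tau(\hat s,a)}\,e_j(h\hat s,s')=0\qquad\text{for all }j,h,\hat s.\tag{4}$$

By Lemma 1(b), the transfers sum to $-\sum_je_j(h,\hat s)$. In equilibrium $\hat s=s$, and $s_b$ has law $q_h$ given the past and $s_{-b}$. So each $e_j$ has conditional mean zero, and it vanishes almost surely when $q_h$ is a point mass. □

**Corollary 1.** *Suppose that one agent's initial state is known, and that in every state $s$ at least one agent has a deterministic transition under $\pi^*(s)$. Then some mechanism is strongly truthful, system-optimal, periodic ex post IR, and exactly balanced in every period of equilibrium play.*

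*Proof.* In Forecast-VCG, take the next insurer to be the lowest-numbered agent with a deterministic transition. □

The predictable agent may change from period to period, and all the others may receive new private information at once. In the cluster example it is enough that some laboratory waits each week, its state unchanged.

In general no agent is predictable, and Forecast-VCG leaves the planner holding the forecast errors. We now pass each error $e_j$ to agent $j$.

---

**Mechanism 2. (Insured-VCG)** *As Mechanism 1, but with the shares*
$$U_j(h,s)=\bar m_j(h,s_{-b})\quad(j\ne b),\qquad U_b(h,s)=V^*(s)-\sum_{j\ne b}\bar m_j(h,s_{-b}).$$

---

**Theorem 2.** *For every discount factor and every insurer rule, Insured-VCG is truthful in MPE, system-optimal and periodic ex post IR. It is exactly balanced in every period, for every sequence of claims.*

*Proof.* The shares sum to $V^*$ identically, so Lemma 1(b) gives exact balance. They are non-negative by (2) and Lemma 2, so Lemma 1(a) gives IR. System-optimality holds by construction.

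For truthfulness we first specify beliefs. At time 0, each agent other than $b_0$ believes that $s^0_{b_0}$ has law $q_\emptyset$ and is independent of the other states. Initial beliefs are otherwise arbitrary. At later times, each agent takes the others' most recent claims to have been true and applies their transition laws. This agrees with Bayes' rule wherever the rule applies.[^1]

The share of any agent $i$ in Insured-VCG is its share in Forecast-VCG plus $e_i$. By (3) and (4), for all histories and claims,

$$T_i^{\rm Insured}(h,\hat s)=T_i^{\rm Forecast}(h,\hat s)+e_i(h,\hat s).\tag{5}$$

Fix a history at time $t_0$. Let the others be truthful from then on, and let $i$ use any strategy. We claim that, under $i$'s beliefs,

$$\mathbb E\,e_i(h^t,\hat s^t)=0\qquad\text{for every }t\ge t_0.\tag{6}$$

Condition on $h^t$, and let $b=b(h^t)$. If $b=i$, then $e_i=0$. If $b\ne i$, condition also on $\hat s^t_{-b}$, which includes $i$'s current claim. The conditional law of $\hat s_b^t=s_b^t$ is then $q_{h^t}$. For $t=t_0$ this follows from $i$'s beliefs. For $t>t_0$ it holds because $b$'s previous claim was true, its transition is independent of the others, and $i$ makes its claim without seeing that transition. The conditional mean of $m_i(\hat s^t)$ is therefore $\bar m_i(h^t,\hat s^t_{-b})$, which proves (6).

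The two mechanisms take the same actions, and $e_i$ is bounded. By (5) and (6), every continuation strategy of $i$ has the same expected payoff in both. In Forecast-VCG truthful reporting is optimal in every joint state, hence under any belief. So it is optimal in Insured-VCG. □

The proof needs very little privacy. On the equilibrium path, an agent could be shown all past states, and every current state except the insurer's, and it would still report truthfully.

The asymmetry between agents can also be removed. All the properties in Theorem 2 are preserved by averaging transfer rules. So if the initial states are independent with known distributions, we may average the $n$ mechanisms with a constant insurer.

### 3.1 Limits on stronger guarantees

We now show that three natural strengthenings of Theorem 2 are impossible. Each example below starts in a known state and has no reward at time 0. The agents draw independent states at time 1, when a single decision is made. Unless stated otherwise, they then enter an absorbing state with no reward.

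One such example separates Theorem 2 from the balanced team mechanism. Let three agents have values $x_i$ uniform on $[0,1]$ for one item. That mechanism pays agent $i$ the amount $(x_j^3+x_k^3-2x_i^3)/3$. Near $x=(1,0.9,0)$, the second agent receives no item and is charged.

Call a mechanism *pathwise IR* if every agent's realized total payoff is almost surely non-negative in equilibrium. This is what CPS call ex post IR. Following Csóka et al. [2023], say that it has *guaranteed utilities* if there are numbers $c_i$ summing to $V^*(s^0)$ such that a truthful agent $i$ expects at least $c_i$ whatever the others do. Part (a) below is the classical obstruction [Green and Laffont, 1979; Holmström, 1979], included for completeness.

**Proposition 1.** *Consider system-optimal mechanisms with arbitrary dependence on history.*

*(a) In some world, no strongly truthful mechanism is almost surely exactly balanced in every period of equilibrium play.*

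*(b) For every $n\ge2$ and $\varepsilon>0$, there is a world in which every mechanism that is truthful in MPE and pathwise IR has an expected discounted deficit of at least $(n-1-\varepsilon)V^*(s^0)$.*

*(c) In some world, no mechanism that is exactly balanced in every period has both guaranteed utilities and periodic ex post IR.*

*Proof.* Write $U_i(x)$ for $i$'s payoff from time 1 on, under truthful play, when the time-1 state is $x$.

(a) Two agents have values uniform on $[0,1]$ for one item. Let $Q_i(x)$ be the probability that $i$ receives it. Strong truthfulness gives

$$U_i(x_i,x_{-i})\ge U_i(x_i',x_{-i})+(x_i-x_i')\,Q_i(x_i',x_{-i}).\tag{7}$$

So $U_i$ is convex and Lipschitz in $x_i$, with derivative $Q_i$ almost everywhere. By system-optimality this is also the derivative of $\max_jx_j$. Hence

$$U_i(x)=\max_jx_j-H_i(x_{-i})\tag{8}$$

for some function $H_i$. Exact balance would give $\max(x_1,x_2)=H_1(x_2)+H_2(x_1)$ almost everywhere. Then, for almost all $x$ and $x'$,
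$$\max(x_1,x_2)+\max(x_1',x_2')=\max(x_1,x_2')+\max(x_1',x_2).$$
This fails whenever $x_1,x_2<1/4$ and $x_1',x_2'>3/4$.

(b) One item is allocated at time 1. Each agent is a *prospector* with probability $p\in(0,1)$ and is otherwise *ordinary*. An ordinary agent earns 1 from the item. A prospector earns nothing immediately, but if given the item it has probability $1/2$ of earning $4/\gamma$ at time 2. The optimal policy favors prospectors, and $V^*(s^0)\le\gamma(1+np)$.

Suppose an ordinary agent claims to be a prospector and then claims the absorbing state. The resulting sequence of joint claims also arises with positive probability in equilibrium, with this agent earning no reward. By pathwise IR, its discounted transfers along that sequence have a non-negative sum. The deviation wins the item whenever the others are all ordinary, so it is worth at least $\gamma(1-p)^{n-1}$.

Truthful reporting must give an ordinary agent at least this much, and a prospector's payoff is non-negative. The expected payoffs therefore sum to at least $n\gamma(1-p)^n$. The expected deficit is that sum minus $V^*(s^0)$, so it is at least
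$$\Big(\frac{n(1-p)^n}{1+np}-1\Big)V^*(s^0).$$
Now take $p$ small.

(c) Forty agents form twenty pairs. Each $x_i$ is 1 with probability $p=1/10$ and 0 otherwise. The planner selects one pair, whose members each earn their $x_i$. Let $v(x)$ be the largest pair sum. Then $\mathbb Ev\le1+20p^2=1.2$.

Suppose the mechanism exists. Then $U_i\ge0$ and $\sum_iU_i=v$. Let $T_i^0$ be the time-0 transfers and put $c_i'=(c_i-T_i^0)/\gamma$, so that $\sum_ic_i'=\mathbb Ev$. The others may claim any fixed $x_{-i}$, so $\mathbb E_{x_i}U_i(x_i,x_{-i})\ge c_i'$ for every $x_{-i}$. Averaging over $x_{-i}$ and summing over $i$ shows that all these inequalities are equalities. In particular $c_i'\ge0$.

For a pair $\{i,j\}$, let $D$ be the event $x_i=x_j=1$. Then
$$\mathbb E[U_i\mathbf 1_D]\le\mathbb E[U_i\mathbf 1\{x_j=1\}]=pc_i',$$
and likewise for $j$. For every other agent $k$ we have $\mathbb E[U_k\mathbf 1_D]=p^2c_k'$. Adding these,
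$$2p^2=\mathbb E[v\mathbf 1_D]\le p(c_i'+c_j')+1.2\,p^2.$$
So $c_i'+c_j'\ge0.08$. Summing over the pairs gives $\mathbb Ev\ge1.6$, a contradiction. □

The Sequential-Groves mechanism of CPS is pathwise IR at an expected cost of $(n-1)V^*(s^0)$. By (b), this cost is optimal in the worst case.

## 4 Balanced Planning: Markov Chains

We turn to the case in which the planner activates one agent per period. The activated agent $i$ earns $r_i(s_i)$ and moves according to $\tau_i(s_i)$. The others earn nothing and keep their states.

Let $K=R/(1-\gamma)$. Let $\phi_i(s_i,y)$ be the optimal value of running chain $i$ alone, with the option of retiring at any time for a lump sum $y\ge0$:

$$\phi_i(s_i,y)=\max\big\{y,\ r_i(s_i)+\gamma\,\mathbb E_{s_i'\sim\tau_i(s_i)}\phi_i(s_i',y)\big\}.$$

As a supremum over stopping rules, $\phi_i$ is convex in $y$ with slopes in $[0,1]$. Let $F_i(s_i,y)$ be its right derivative in $y$. The *Gittins index*, in lump-sum units, is $G_i(s_i)=\min\{y\ge0:\phi_i(s_i,y)=y\}\le K$. We have

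$$F_i(s_i,y)=\begin{cases}1&\text{if }y\ge G_i(s_i),\\ \gamma\,\mathbb E_{s_i'\sim\tau_i(s_i)}F_i(s_i',y)&\text{if }y<G_i(s_i).\end{cases}\tag{9}$$

The first case holds because $\phi_i-y$ is non-negative and non-increasing. The second follows by differentiating the second branch of the maximum, using dominated convergence.

**Theorem 3.** [Gittins and Jones, 1974; Whittle, 1980] *It is optimal always to activate a chain of greatest index, and*
$$V^*(s)=\int_0^K\Big(1-\prod_{i}F_i(s_i,y)\Big)\,dy.$$

We take $\pi^*$ to be this policy, with ties broken by agent number. A chain with no rewards has $F_i\equiv1$, so omitting the $i$th factor gives $W_{-i}$.

**Theorem 4.** *Suppose one agent's initial state is known. Let the insurer after time 0 be an agent who was not activated in the previous period. Then Forecast-VCG is strongly truthful, system-optimal, periodic ex post IR, and exactly balanced in every period of equilibrium play. For chains with at most $k$ states, each period takes a number of arithmetic operations polynomial in $n$ and $k$.*

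*Proof.* Every forecast is a point mass, so Theorem 1 gives the economic properties.

The indices can be computed in polynomial time [Varaiya et al., 1985]. For fixed $y$, (9) is a linear system with a unique solution, and the system changes only when $y$ crosses an index. So the integrals for $V^*$ and $W_{-i}$ are sums of at most $nk+1$ computable terms. Each share combines $O(n)$ such values, and the expectation in (3) has at most $k$ terms. □

### 4.1 A distributed implementation without priors

Now suppose the planner knows nothing about any agent's initial state, which may include the agent's whole model. Exact balance is then incompatible with strong truthfulness, but we can come exponentially close.

For a state $s$ and a level $y$, let $X_1,\dots,X_n$ be independent bits with $\Pr(X_i=0)=F_i(s_i,y)$. For $g:\{0,1\}^n\to\mathbb R$ define
$$\langle g\rangle_s=\int_0^K\mathbb E\,g(X)\,dy.$$
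Let $N=\sum_iX_i$, and let $N_{-i}$ and $N_{-i,j}$ omit the indicated bits. Theorem 3 says that

$$V^*(s)=\langle\mathbf 1\{N\ge1\}\rangle_s,\qquad W_{-i}(s_{-i})=\langle\mathbf 1\{N_{-i}\ge1\}\rangle_s.\tag{10}$$

Each level thus looks like a one-item auction with values 0 and 1. The next lemma converts quantities of this form into per-period flows.

**Lemma 3.** *Let $w=\pi^*(s)$, and suppose $g$ vanishes whenever $N_{-w}=0$. Let $g^w$ be $g$ with the bit $X_w$ set to 1. Then*
$$\langle g\rangle_s-\gamma\,\mathbb E_{s'\sim\tau(s,w)}\langle g\rangle_{s'}=(1-\gamma)\langle g^w\rangle_s.$$

*Proof.* We compare integrands, noting that only $s_w$ changes. If $y\ge G_w(s_w)$, then $y$ is at least every other agent's index. So $N_{-w}=0$ almost surely in both $s$ and $s'$, and all the integrands vanish.

If $y<G_w(s_w)$, write $\mathbb Eg(X)=C+F_w(s_w,y)D$, where $C=\mathbb Eg^w(X)$ and neither $C$ nor $D$ depends on $s_w$. By (9) the terms containing $D$ cancel, leaving $(1-\gamma)C$. □

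We use the static rebates of Guo and Conitzer [2009] and Moulin [2009], in the following form. Put

$$L_n=\frac{n-1}{2^{n-1}-1},\qquad d_j=n-1-L_n\sum_{\substack{2\le \ell\le j\\ \ell\text{ even}}}\binom n\ell\quad(1\le j\le n),$$

$$\rho_0=0,\qquad \rho_j=\frac1n\bigg(1+\frac{(-1)^jd_j}{\binom{n-1}{j}}\bigg)\quad(1\le j\le n-1).$$

**Lemma 4.** *We have $\rho_1=0$ and $\rho_j\ge0$ for all $j$. For $0\le k\le n$, omitting terms with coefficient zero,*
$$k\rho_{k-1}+(n-k)\rho_k=\mathbf 1\{k\ge2\}-L_n\mathbf 1\{k\ge2,\ k\text{ even}\}.\tag{11}$$

*Proof.* The sequence $d_j$ is non-increasing, from $d_1=n-1$ to $d_n=0$. This gives $\rho_1=0$, and hence (11) for $k\le1$. For $1\le j\le n-2$ we have $d_j\le n-1\le\binom{n-1}j$. Also $d_{n-1}\le L_n\le1$. So every $\rho_j$ is non-negative.

For $2\le k\le n$, use $n\binom{n-1}{k-1}=k\binom nk$ and $n\binom{n-1}k=(n-k)\binom nk$, together with $d_n=0$ when $k=n$. The left side of (11) becomes
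$$1+(-1)^k\,\frac{d_k-d_{k-1}}{\binom nk}.$$
This is $1-L_n$ for even $k$ and $1$ for odd $k$. □

---

**Mechanism 3. (Rebate-Gittins-VCG)** *In each period:*

1. *Each agent $i$ computes and sends the function $F_i(\hat s_i,\cdot)$ for its claimed state $\hat s_i$.*
2. *The planner activates the agent $w$ with the greatest index $\min\{y:F_i(\hat s_i,y)=1\}$.*
3. *The planner pays*
$$T_w=(1-\gamma)\big\langle\rho_{N_{-w}}-\mathbf 1\{N_{-w}\ge1\}\big\rangle_{\hat s},\qquad T_j=(1-\gamma)\big\langle\rho_{1+N_{-w,j}}\big\rangle_{\hat s}\quad(j\ne w).$$

---

The planner needs no models, no memory and no simulated trajectories. Every allowed message corresponds to a state, so we may analyze the messages as state claims.

**Theorem 5.** *Rebate-Gittins-VCG is strongly truthful, system-optimal and periodic ex post IR. In every period and for all claims, the planner's net receipt is at least zero and at most $L_n$ times its receipt under the dynamic pivot mechanism. From every state $s$, the agents' equilibrium payoffs sum to at least $(1-L_n)V^*(s)$.*

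*Proof.* By (9), step 2 recovers the Gittins indices, so $w=\pi^*(\hat s)$. We show that the transfers are induced by the shares
$$U_i(s)=m_i(s)+\langle\rho_{N_{-i}}\rangle_s=V^*(s)-H_i(s_{-i}),\qquad H_i=\big\langle\mathbf 1\{N_{-i}\ge1\}-\rho_{N_{-i}}\big\rangle.$$

Activating $w$ leaves $H_w$ unchanged. So (1) and (3) give $T_w=-(1-\gamma)H_w$, as required.

For $j\ne w$, (10) gives $U_j=\langle g\rangle$ with
$$g=\mathbf 1\{X_j=1,\ N_{-j}=0\}+\rho_{N_{-j}}.$$
This vanishes when $N_{-w}=0$, because $\rho_0=\rho_1=0$. Moreover $g^w=\rho_{1+N_{-w,j}}$. Agent $j$ earns no reward this period, so (3) and Lemma 3 give the stated $T_j$.

The shares are non-negative by (2) and Lemma 4. Lemma 1 now yields IR and strong truthfulness.

The same calculation with all $\rho_j=0$ shows that the dynamic pivot mechanism collects $(1-\gamma)\langle\mathbf 1\{N_{-w}\ge1\}\rangle_{\hat s}$. In our mechanism the rebates inside the brackets sum to $k\rho_{k-1}+(n-k)\rho_k$, where $k=1+N_{-w}$. By (11),
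$$-\sum_iT_i=L_n(1-\gamma)\big\langle\mathbf 1\{N_{-w}\text{ odd}\}\big\rangle_{\hat s}.$$
This proves the per-period bounds.

Finally, $\sum_im_i=\langle\mathbf 1\{N=1\}\rangle$. Applying (11) with $k=N$ gives
$$V^*(s)-\sum_iU_i(s)=L_n\big\langle\mathbf 1\{N\ge2,\ N\text{ even}\}\big\rangle_s\le L_nV^*(s).\qquad\square$$

With ten agents the planner keeps under $1.8\%$ of the value, and with twenty it keeps under $0.004\%$. The corresponding values of $2/n$ are $20\%$ and $10\%$.

### 4.2 The Cost of Coordinated Learning in Multi-Armed Bandit Problems

In the learning problem of CPS, each agent owns an arm with an unknown reward distribution. Its state is its posterior, and both its prior and its observations are private. With bounded rewards this is an instance of Section 4.1, so Theorem 5 implements optimal Bayesian learning. It also replaces the ex ante participation and no-deficit guarantees of the CPS learning mechanism by guarantees in every period.

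The constant cannot be improved once agents may already know their arms' means. For $x\in[0,1]$, a *constant arm of value $x$* pays $(1-\gamma)x$ at every activation and never changes state. The following is the static lower bound of Guo and Conitzer and of Moulin, carried over to history-dependent mechanisms.

**Theorem 6.** *Suppose every $S_i$ contains the constant arms. Take any strongly truthful, system-optimal and periodic ex post IR mechanism that runs no expected discounted deficit from any initial state. Then from some initial state with $V^*=1$, the planner's expected discounted receipts are at least $L_n$.*

*Proof.* For a profile $x$ of constant arms, let $U_i(x)$ be $i$'s equilibrium payoff. Let $Q_i(x)$ be $1-\gamma$ times its expected discounted number of activations. An agent may claim $x_i'$ forever, so (7) holds. System-optimality gives $Q_i=1$ when $x_i>\max_{j\ne i}x_j$, and $Q_i=0$ when $x_i<\max_{j\ne i}x_j$. So (8) follows as before. The planner's receipts are
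$$B(x)=\max_jx_j-\sum_iU_i(x)=\sum_iH_i(x_{-i})-(n-1)\max_jx_j.$$

Take the alternating sum over $x\in\{0,1\}^n$, writing $|x|$ for the number of ones. Each $H_i$ cancels because it does not depend on $x_i$. Thus
$$\sum_{x\in\{0,1\}^n}(-1)^{|x|}B(x)=n-1.$$
IR gives $B(0)\le0$, and the absence of deficits gives $B(x)\ge0$ for odd $|x|$. So the $2^{n-1}-1$ non-zero profiles with even $|x|$ have receipts totaling at least $n-1$. One of them has $B(x)\ge L_n$, and there $V^*(x)=1$. □

## 5 Conclusion

In the CPS model, optimal planning is compatible with exact budget balance and voluntary participation in every period, however impatient the agents are. It suffices that one agent's latest transition be hidden from the others. If that transition is instead predictable, truthfulness need not depend on beliefs at all. For bandit problems without priors, the unavoidable worst-case loss is exactly that of a single static auction.

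Our arguments use independent transitions, and they use non-negative rewards measured against an outside option of zero. Determining which other outside options permit the same guarantees remains open. So does finding the least loss without priors when several chains can be activated at once.

[^1]: One may prefer that agents never believe a claim that is impossible given the actions taken so far. The planner can simply disallow such claims. The true state remains available, so this only removes deviations.

## References

- S. Athey and I. Segal. An efficient dynamic mechanism. *Econometrica*, 81, 2013.
- M. J. Bailey. The demand revealing process: To distribute the surplus. *Public Choice*, 91, 1997.
- D. Bergemann and J. Välimäki. The dynamic pivot mechanism. *Econometrica*, 78, 2010.
- T. Börgers and P. Norman. A note on budget balance under interim participation constraints: The case of independent types. *Economic Theory*, 39, 2009.
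- R. Cavallo. Optimal decision-making with minimal waste: Strategyproof redistribution of VCG payments. In *AAMAS*, 2006.
- R. Cavallo. Efficiency and redistribution in dynamic mechanism design. In *ACM EC*, 2008.
- R. Cavallo, D. C. Parkes and S. Singh. Optimal coordinated planning amongst self-interested agents with private state. In *UAI*, 2006. arXiv:1206.6820.
- E. Csóka, H. Liu, A. Rodivilov and A. Teytelboym. A collusion-proof dynamic mechanism. Working paper, 2023.
- E. Csóka and M. Viczián. Risk-minimizing GUE-implementations of truthful reporting in a dynamic social choice problem. arXiv:2610.10456, 2026.
- C. d'Aspremont and L.-A. Gérard-Varet. Incentives and incomplete information. *Journal of Public Economics*, 11, 1979.
- R. Dudek, T. Kim and J. O. Ledyard. First best Bayesian privatization mechanisms. Caltech working paper, 1995.
- J. C. Gittins and D. M. Jones. A dynamic allocation index for the sequential design of experiments. In *Progress in Statistics*, 1974.
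- J. Green and J.-J. Laffont. *Incentives in Public Decision-Making*. North-Holland, 1979.
- M. Guo and V. Conitzer. Worst-case optimal redistribution of VCG payments in multi-unit auctions. *Games and Economic Behavior*, 67, 2009.
- B. Holmström. Groves' scheme on restricted domains. *Econometrica*, 47, 1979.
- R. Kleinberg, B. Waggoner and E. G. Weyl. Descending price optimally coordinates search. In *ACM EC*, 2016.
- V. Krishna and M. Perry. Efficient mechanism design. Working paper, 1998.
- R. Lamba. Efficiency with(out) intermediation in repeated bilateral trade. arXiv:2202.04201, 2022.
- H. Moulin. Almost budget-balanced VCG mechanisms to assign multiple objects. *Journal of Economic Theory*, 144, 2009.
- A. Skrzypacz and J. Toikka. Mechanisms for repeated trade. *American Economic Journal: Microeconomics*, 7, 2015.
- P. Varaiya, J. Walrand and C. Buyukkoc. Extensions of the multiarmed bandit problem: The discounted case. *IEEE Transactions on Automatic Control*, 30, 1985.
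- P. Whittle. Multi-armed bandits and the Gittins index. *Journal of the Royal Statistical Society B*, 42, 1980.
- K. Yoon. The uniqueness of dynamic Groves mechanisms on restricted domains. arXiv:2006.14190, 2020.
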